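# Hard Propensity Score Trimming with Continuous Treatments: Root-$n$ Inference and Minimax Rates in Location-Scale Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming subjects with small propensity scores yields an estimand that is not pathwise differentiable in the nonparametric model. For continuous treatments, Branson et al. (2023) therefore smooth twice, over the dose and over the trimming indicator. We determine when the second smoothing can be dropped, and at what cost, if the treatment follows a location-scale model with unknown mean function, scale function, and smooth unimodal noise density. The dose bandwidth is fixed, outcomes are bounded, and nuisance functions are estimated by black-box methods, at a polynomial rate for the treatment model.

Suppose first that no subject's treatment density peaks near the trimming threshold. If the fitted scale has a square-integrable density across subjects and the nuisance estimates are accurate enough, we obtain a root-$n$ estimator and valid confidence intervals for the hard-trimmed effect. Without such a density, root-$n$ estimation is impossible under a nondegeneracy condition, even if only the noise density is unknown. Thus, heteroskedasticity can replace the smoothed indicator. When peaks may cross the threshold and the fitted scale has a bounded density, the optimal sampling error is $\sqrt{\log n/n}$, and a uniform propensity error $\delta$ costs $\delta^{3/2}$ instead of $\delta^2$. For a fixed threshold, our rates are matched by minimax lower bounds.

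## 1 Introduction

We study the effect of a continuous treatment among subjects who had a reasonable chance of receiving it. Such subjects are usually selected by trimming: a subject is retained at dose $a$ when the propensity score $\pi(a|x)$ exceeds a threshold $t$ (Crump et al., 2009). Because $\pi$ is unknown, so is the retained population, and inference should reflect this.

Branson et al. (2023) achieve this by changing the estimand in two ways. They average over nearby doses with a kernel, and they replace the indicator $\mathbb I(\pi>t)$ by a Normal distribution function of width $\epsilon$. The resulting effect can be estimated at rate $n^{-1/2}$ when $\delta^2+\delta\zeta=o(n^{-1/2})$, where $\delta$ and $\zeta$ are the errors of the propensity score and outcome regression. However, the estimand depends on $\epsilon$, which is chosen by a rule of thumb. One cannot simply let $\epsilon$ vanish, since the influence function contains the derivative of the smoothed indicator, whose variance typically grows like $1/\epsilon$.

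This difficulty arises when $\pi$ is an arbitrary conditional density. In practice, $\pi$ is often fitted through the model
$$A=m(X)+\sigma(X)\,\xi,\qquad \xi \text{ independent of } X,\tag{1}$$
with flexible $m$ and $\sigma$. Kennedy et al. (2017) use (1) with an unknown noise density, and Branson et al. use it with Normal noise in their simulations and application. We show that, under (1), their result can be improved all the way to $\epsilon=0$, and we find the limits of this improvement.

Suppose the noise density is unimodal with $s\ge2$ derivatives, and nuisance errors are measured in $L_q$ for some $q\in[2,\infty]$. Under the conditions of Sections 2 and 4, the minimax rate for the hard-trimmed effect is the sum of $\min\{\delta,\delta^{1-1/q}\zeta\}$ and the two entries in the relevant row below.

| Setting | Sampling error | Propensity error |
|---|---|---|
| No density peaks near $t$; fitted scale has spread $\eta$ | $\min\{(n\eta)^{-1/2},\,n^{-s/(2s+1)}\}$ | $\delta^2$ |
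| No density peaks near $t$; noise known to be Normal | $n^{-1/2}$ | $\delta^2$ |
| Peaks may cross $t$; fitted scale has bounded density; $q>2$ | $\sqrt{\log n/n}$ | $\delta^{3q/(2q+2)}$ |

In the first row, the spread $\eta$ enters the variance just as $\epsilon$ does, but it leaves the estimand unchanged. The homoskedastic case is the hardest one in that row.

Section 2 defines the estimand and model. Section 3 constructs estimators when the threshold is given or is a quantile of the propensity score. Section 4 presents the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material.

### 1.1 Related Work

Root-$n$ inference after trimming is usually obtained by modifying the target. Yang and Ding (2018) smooth the indicator for a binary treatment with a parametric propensity score. Branson et al. (2023) and McClean et al. (2024) use smoothed indicators with flexible nuisance estimates. Khan and Ugander (2022) keep the hard indicator but target the effect on the estimated trimmed set. We keep both the hard indicator and the true trimmed set.

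The closest lower bounds are those of Chen and Gao (2025), who build on Khan and Tamer (2010). They show that integrals over an upper level set of an unrestricted $s$-smooth function cannot be estimated faster than $n^{-s/(2s+1)}$, and they list trimmed effects among their motivating examples. Munch and Gerds (2026) establish a related failure of pathwise differentiability. We show that model (1) can remove this barrier even though $m$, $\sigma$, and the noise density are all infinite-dimensional.

Our estimator adapts the observation that independence allows some densities to be estimated at rate $n^{-1/2}$ by U-statistics (Frees, 1994; Escanciano and Jacho-Chávez, 2012). In that literature, Schick and Wefelmeyer (2009) found a logarithmic loss caused by a square-root singularity. A singularity of the same type produces our logarithm.

Finally, we use the structure-agnostic minimax framework of Balakrishnan et al. (2023). Within it, Jin and Syrgkanis (2025) prove that product and squared error terms are optimal for a broad class of regular functionals, and Jin et al. (2025) study the role of the treatment noise in the partially linear model. Hard trimming leads instead to fractional powers of the errors. Our lower bounds use two established devices: random perturbations on small cells (Robins et al., 2009) and moment matching (Lepski et al., 1999).

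## 2 Setup and Causal Estimands

### 2.1 Notation

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,A,Y)\sim P$, with covariates $X$, a real treatment $A$, and an outcome $|Y|\le1$. We write $\mathbb P_n$ for sample averages and
$$\mathbb U_nH=\frac1{n(n-1)}\sum_{i\ne j}H(Z_i,Z_j).$$
The $L_q(P)$ norm is $\|\cdot\|_q$, and $\|g\|_{C^1}=\sup|g|+\sup|g'|$. The standard Normal density is $\phi$. Exponents involving $q=\infty$ are read as limits. Constants in $\lesssim$ and $\asymp$ depend only on the fixed quantities $t,h,s,q,\alpha,C_0$ introduced below, and all bounds are for sufficiently large $n$.

### 2.2 The Hard-Trimmed Estimand

Let $\pi(a|x)$ be the conditional density of $A$ and $\mu(x,a)=\mathbb E[Y|X=x,A=a]$. Fix a dose $a_0$ and bandwidth $h$, and let $K$ be the $N(a_0,h^2)$ density. For $t>0$, our estimand is $\psi=N/D$, where
$$N=\mathbb E\int K(a)\,\mathbb I\{\pi(a|X)>t\}\,\mu(X,a)\,da,\qquad D=\mathbb E\int K(a)\,\mathbb I\{\pi(a|X)>t\}\,da .$$
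This is the estimand of Branson et al. (2023) with the hard indicator restored. Under consistency and no unmeasured confounding, it is a weighted mean of potential outcomes over retained subject-dose pairs. Positivity is not required.

To see why heteroskedasticity helps, let $f$ be the density of $\xi$ in (1). Then
$$D=\int\mathbb E\big[\sigma(X)K\{m(X)+\sigma(X)z\}\,\mathbb I\{f(z)>t\sigma(X)\}\big]\,dz .$$
Each subject thresholds the same function $f$ at a different level. If these levels have a density, averaging over subjects smooths the indicator as a function of $f(z)$. Meanwhile, integrating over doses smooths its dependence on $m$ and $\sigma$.

### 2.3 The Model and Nuisance Estimates

Estimates $\hat m,\hat\sigma,\hat f,\hat\mu$ come from an independent sample and are treated as fixed. Let $\hat\pi$ be the propensity score they imply, and let
$$\Delta(x)=\big(m(x)-\hat m(x),\ \sigma(x)-\hat\sigma(x)\big)^\top/\hat\sigma(x).$$
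Fix an integer $s\ge2$, an exponent $q\in[2,\infty]$, and a constant $C_0$ that is sufficiently large in terms of $t,h,s$. Let $\delta=n^{-\alpha}$ with $0<\alpha<1/2$, and let $\zeta\in[0,1]$ depend arbitrarily on $n$. We assume the following.

- **(A1) Treatment model.** Model (1) holds with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$, and $|f^{(j)}(z)|\le C_0(1+|z|)^{-8}$ for $0\le j\le s$. Also, $D\ge1/C_0$.
- **(A2) Regular estimates.** We have $1/C_0\le\hat\sigma\le C_0$ and $|\hat\mu|\le1$, and $\hat\mu(x,\cdot)$ is $C_0$-Lipschitz. The estimate $\hat f$ is a density with $|\hat f^{(j)}|\le C_0$ for $0\le j\le2$.
- **(A3) Unimodality.** There is a closed interval $I\subset[-C_0,C_0]$ with an interior point $z_*$ such that $(z_*-z)\hat f'(z)\ge(z-z_*)^2/C_0$ on $I$, and $\hat f\le t\inf_x\hat\sigma(x)/2$ outside $I$.
- **(A4) Accuracy.** We have $\sup_x|\Delta(x)|\le1/2$, $\|\Delta\|_q\le\delta$, $\|f-\hat f\|_{C^1}\le\delta$, and $\|\mu-\hat\mu\|_q\le\zeta$.

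No smoothness in $x$ is assumed, and the true $\mu$ need not be smooth in $a$.

Define the margin $u(x)=\hat f(z_*)-t\hat\sigma(x)$. It is positive exactly when the peak of $\hat\pi(\cdot|x)$ exceeds $t$. We consider two conditions, in which $p$ denotes the density of $\hat\sigma(X)$.

- **($S_\eta$) Separated peaks.** $|u(x)|\ge1/C_0$ for all $x$, and $\int p^2\le C_0/\eta$. The spread $\eta\in[0,1]$ may depend on $n$. When $\eta=0$, no density is required.
- **($C$) Crossing peaks.** $p\le C_0$, with no restriction on $u$.

**Remark 1.** When $q=\infty$, it is enough for the true scale $\sigma(X)$ to satisfy the density bound. Add independent $\mathrm{Unif}(-\delta,\delta)$ noise to each $\hat\sigma(X_i)$ and treat it as an extra covariate. The new fitted scale has density at most $P\{|\sigma(X)-y|\le(C_0+1)\delta\}/(2\delta)$ at $y$. This is a constant multiple of a local average of the density of $\sigma(X)$, so either bound transfers with larger constants.

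## 3 Estimators for Hard-Trimmed Effects

We work with standardized doses $z=\{a-\hat m(x)\}/\hat\sigma(x)$ and residuals $\hat\xi_i=\{A_i-\hat m(X_i)\}/\hat\sigma(X_i)$. The estimated retained set is $J(x)=\{z:\hat f(z)>t\hat\sigma(x)\}$. When $u(x)>0$, it is an interval $(z_-(x),z_+(x))$.

Let $g_x$ be the density of $\hat\xi$ given $X=x$. To first order, the true retained set extends beyond each endpoint by $\{g_x(z_\pm)-t\hat\sigma(x)\}/|\hat f'(z_\pm)|$. Correcting a plug-in estimator therefore requires the value of a conditional density at a point. Under (1), we can borrow this value from another subject $j$ and adjust for the difference in location and scale:
$$\Gamma_{ij}(z)=L_b(\hat\xi_j-z)+d_{\hat f}(z)^\top\{U(\hat\xi_i)-U(\hat\xi_j)\},$$
where
$$U(z)=\big(z,\ (z^2-1)/2\big)^\top,\qquad d_f(z)=-\big(f'(z),\ f(z)+zf'(z)\big)^\top .$$
Here $L_b=L(\cdot/b)/b$ for a fixed bounded kernel $L$ on $[-1,1]$ with $\int L=1$ and $\int z^jL(z)\,dz=0$ for $1\le j<s$. The bandwidth $b$ does not affect the estimand. If $f$ is known, we take $\hat f=f$ and instead use $\Gamma_{ij}(z)=f(z)+d_f(z)^\top U(\hat\xi_i)$.

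Let $w_x(z)=\hat\sigma(x)K(a)\hat\mu(x,a)$, where $a=\hat m(x)+\hat\sigma(x)z$. Given a cutoff $\tau>0$, define endpoint weights
$$\omega_\pm(x)=\frac{w_x(z_\pm(x))}{|\hat f'(z_\pm(x))|}\quad\text{if }u(x)\ge\tau,$$
and omit the endpoint terms otherwise, setting $\omega_\pm(x)=0$. We estimate $N$ by $\hat N=\mathbb U_nH^N$, where
$$\begin{aligned}H^N(Z_i,Z_j)={}&\int_{J(X_i)}w_{X_i}(z)\,dz+K(A_i)\frac{\mathbb I\{\hat\pi(A_i|X_i)>t\}}{\hat\pi(A_i|X_i)}\{Y_i-\hat\mu(X_i,A_i)\}\\&+\sum_\pm\omega_\pm(X_i)\big\{\Gamma_{ij}(z_\pm(X_i))-t\hat\sigma(X_i)\big\}.\end{aligned}\tag{2}$$
The first line is the usual doubly robust estimator on the estimated retained set. The second line corrects for the error in that set.

Define $w_x^D$, $\omega_\pm^D$, $H^D$, and $\hat D$ by replacing $Y$ and $\hat\mu$ with $1$. Our estimator $\hat\psi$ is $\hat N/\hat D$ truncated to $[-1,1]$, or zero if $\hat D=0$.

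### 3.1 When the Threshold is Given

Write
$$\rho_n=\min\{(n\eta)^{-1/2},\,n^{-s/(2s+1)}\},\qquad B_n=\min\{\delta,\ \delta^{1-1/q}\zeta\}.$$

**Theorem 1.** *Assume (A1)–(A4).*

*(a) Under ($S_\eta$), with $\tau=1/C_0$ and $b=\rho_n^{1/s}$,*
$$\mathbb E|\hat\psi-\psi|\lesssim\rho_n+\delta^2+B_n .$$

*(b) Under ($S_0$), with $f$ known and $\tau=1/C_0$,*
$$\mathbb E|\hat\psi-\psi|\lesssim n^{-1/2}+\delta^2+B_n .$$

*(c) Under ($C$), with $q>2$, $\tau=\delta^{q/(q+1)}$, and $b=n^{-1/2}$,*
$$\mathbb E|\hat\psi-\psi|\lesssim\sqrt{\log n/n}+\delta^{3q/(2q+2)}+B_n .$$

For fixed $\eta>0$ and $q=\infty$, part (a) gives $n^{-1/2}+\delta^2+\delta\zeta$. This has the same form as the guarantee of Branson et al. for the smoothed effect. Part (b) covers homoskedastic Normal treatments, such as those in their simulations.

For inference, let $\hat H=H^N-\hat\psi H^D$, and let $\hat V$ be the sample variance of
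$$\hat\ell_i=\frac1{n-1}\sum_{j\ne i}\{\hat H(Z_i,Z_j)+\hat H(Z_j,Z_i)\}.$$

**Corollary 1.** *Consider any case of Theorem 1, but take $b=n^{-1/2}$, and let $\eta>0$ be fixed in case (a). Suppose the last two terms of the corresponding bound are $o(n^{-1/2})$ and $\mathrm{Var}(Y|X,A)\ge1/C_0$. Then*
$$\sqrt n\,\hat D\,(\hat\psi-\psi)/\hat V^{1/2}\to N(0,1)$$
*in distribution, along any sequence of laws satisfying the assumptions.*

Thus $\hat\psi\pm1.96\,\hat V^{1/2}/(\hat D\sqrt n)$ is an asymptotic 95% interval for the effect in the true trimmed population.

### 3.2 When the Threshold is a Quantile

Write $N(t')$ and $D(t')$ for the numerator and denominator at threshold $t'$. To trim a fraction $\gamma\in(0,1)$, let $t_0$ satisfy $D(t_0)=1-\gamma$, and consider $\psi_\gamma=N(t_0)/(1-\gamma)$. We now regard $t$ as a preliminary estimate of $t_0$ and set
$$\hat\psi_\gamma=\frac{\hat N-\hat c\{\hat D-(1-\gamma)\}}{1-\gamma},\qquad\hat c=\frac{\mathbb P_n\{\hat\sigma(\omega_++\omega_-)\}}{\mathbb P_n\{\hat\sigma(\omega^D_++\omega^D_-)\}},$$
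with $0/0=0$.

**Corollary 2.** *If $|t-t_0|\le\delta$, each bound in Theorem 1 holds, under the same assumptions, for $(1-\gamma)\,\mathbb E|\hat\psi_\gamma-\psi_\gamma|$.*

## 4 Minimax Lower Bounds

We return to a given threshold. Under either ($S_\eta$) or ($C$), define
$$R_n=\sup_{\hat m,\hat\sigma,\hat f,\hat\mu}\ \inf_{\tilde\psi}\ \sup_P\ \mathbb E_P|\tilde\psi-\psi(P)| .$$
The suprema range over estimates and laws satisfying (A1)–(A4) and the chosen condition. The estimator $\tilde\psi$ may use the nuisance estimates and all parameters of the model.

### 4.1 When No Peak is Near the Threshold

**Theorem 2.** *Under ($S_\eta$), suppose that $\alpha\le(s-1)/(2s+1)$ or that $\eta$ is bounded away from zero. Then*
$$R_n\asymp\rho_n+\delta^2+B_n .$$
*If instead the model is restricted to $f=\hat f=\phi$, then $R_n\asymp n^{-1/2}+\delta^2+B_n$ for every $\eta\in[0,1]$ and $\alpha\in(0,1/2)$.*

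The restriction on $\alpha$ excludes only estimates $\hat f'$ that beat the usual rate for a density derivative.

Theorem 2 also identifies a benefit of smoothing the indicator that no estimator can reproduce. With $L_2$ errors and $\zeta=\delta$, we have $B_n=\delta^{3/2}$. Root-$n$ estimation of the hard-trimmed effect then requires nuisance rates of $n^{-1/3}$, whereas $n^{-1/4}$ is enough for the smoothed effect. The reason is that outcome errors can concentrate in the narrow strip between the true and estimated retained sets.

The next result shows that square integrability is the exact condition for root-$n$ estimation around a given law.

**Theorem 3.** *Let $1/4\le\alpha<1/2$. Fix estimates satisfying (A2) and (A3), with $\hat m$ bounded and $u\ge1/C_0$. Fix a law $P_0$ whose nuisance functions equal these estimates and which satisfies (A1) with $C_0/2$ in place of $C_0$. Suppose that*
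$$\hat\mu\{x,\hat m(x)+\hat\sigma(x)z_+(x)\}-\psi(P_0)$$
*has constant sign and is bounded away from zero. Let $\mathcal Q_n$ contain the laws that satisfy (A1) and (A4) and differ from $P_0$ only in $f$. Then*
$$\sqrt n\,\inf_{\tilde\psi}\sup_{P\in\mathcal Q_n}\mathbb E_P|\tilde\psi-\psi(P)|$$
*is bounded if $\sigma(X)$ has a square-integrable density, and tends to infinity otherwise.*

The sign condition ensures that moving the upper boundary of the retained set changes the effect.

### 4.2 When Peaks Cross the Threshold

**Theorem 4.** *Under ($C$), if $2<q\le\infty$, then*
$$R_n\asymp\sqrt{\log n/n}+\delta^{3q/(2q+2)}+B_n .$$
*The lower bound also holds for $q=2$, and it holds even if $f=\hat f=\phi$.*

A subject with a small margin $u>0$ is retained on an interval of length of order $\sqrt u$. The squared derivative of this length has order $1/u$, and its integral produces the logarithm.

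Such subjects also weaken debiasing. With uniform errors, the propensity term is $\delta^{3/2}$. With only $L_2$ guarantees, the lower bound is $\delta$, so the worst-case error of every estimator is first order in the propensity error.

## 5 Discussion and Conclusion

In location-scale models, the smoothed indicator of Branson et al. (2023) can often be removed without losing root-$n$ inference. When peaks are separated from the threshold and nuisance estimates are accurate enough, it suffices to know the noise density or to have a scale with a square-integrable density. The remaining costs come from weak heteroskedasticity, peaks near the threshold, and outcome errors near the trimming boundary. Our lower bounds give the order of each.

These results have several limitations. First, they rely on model (1) and unimodality, which the smoothed estimator does not require. Second, the dose bandwidth is fixed, so we do not treat the effect at a single dose. Third, we establish optimal rates but not optimal constants, and for quantile thresholds we prove only upper bounds. Finally, the tuning in Theorem 1 uses $s$, $\eta$, or $\delta$. Adaptive tuning and finite-sample performance remain to be studied.

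## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Branson, Z., Kennedy, E. H., Balakrishnan, S., and Wasserman, L. (2023). Causal effect estimation after propensity score trimming with continuous treatments. arXiv:2309.00706.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika*, 96.

Escanciano, J. C. and Jacho-Chávez, D. T. (2012). $\sqrt n$-uniformly consistent density estimation in nonparametric regression models. *Journal of Econometrics*, 167.

Frees, E. W. (1994). Estimating densities of functions of observations. *Journal of the American Statistical Association*, 89.

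Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society B*, 79.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78.

Khan, S. and Ugander, J. (2022). Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv:2210.10171.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

McClean, A., et al. (2024). Comparing causal parameters with many treatments and positivity violations. arXiv:2410.13522.

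Munch, A. and Gerds, T. A. (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Schick, A. and Wefelmeyer, W. (2009). Non-standard behavior of density estimators for sums of squared observations. *Statistics & Decisions*, 27.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36.

Yang, S. and Ding, P. (2018). Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. *Biometrika*, 105.

---

# SUPPLEMENTARY MATERIAL

- Section A: Expansions of the retained set and the residual density.
- Section B: Proof of Theorem 1.
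- Section C: Proofs of Corollaries 1 and 2.
- Section D: How the lower bounds are derived.
- Sections E, F, and G: Proofs of Theorems 2, 3, and 4.

## A Two Expansions

**Lemma 1.** *Assume (A2) and (A3). Fix $x$ with $u=u(x)\ne0$, and let $F=\hat f-t\hat\sigma(x)$. Let $\tilde F=g-t'\hat\sigma(x)$, where $g$ is a continuously differentiable density and $t'\ge t/2$. Suppose $\|\tilde F-F\|_{C^1}\le e$. Put $J=\{F>0\}$ and $\tilde J=\{\tilde F>0\}$. Then*
$$\mathrm{Leb}(J\triangle\tilde J)\lesssim\min\{\sqrt e,\ e|u|^{-1/2}\}.\tag{3}$$
*If $w$ and its Lipschitz constant are bounded by a constant, then*
$$\Big|\int_{\tilde J}w-\int_Jw-\mathbb I(u>0)\sum_\pm\frac{w(z_\pm)\tilde F(z_\pm)}{|F'(z_\pm)|}\Big|\lesssim e^2|u|^{-3/2}.\tag{4}$$

*Proof.* We have $|u|\lesssim1$. Outside the interior of $I$, $F\le-c_0$ with $c_0=t/(2C_0)$. On $I$, the assumptions give $|F'(z)|\asymp|z-z_*|$ and $u-F(z)\asymp(z-z_*)^2$. Hence
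$$|F'|\asymp\sqrt{u-F}\quad\text{on }I.\tag{5}$$

Both $J$ and $\tilde J$ have measure $\lesssim1$, because $\hat f$ and $g$ integrate to one. This proves (3) when $e\ge c_0$. When $e<c_0$, we have $J\triangle\tilde J\subset\{|F|\le e\}\subset I$. Changing variables on each side of $z_*$ and using (5),
$$\mathrm{Leb}\{|F|\le e\}\lesssim\int_{-e}^e\frac{\mathbb I(y<u)}{\sqrt{u-y}}\,dy\lesssim\min\{\sqrt e,\ e|u|^{-1/2}\}.$$

For (4), choose a small constant $c_1\le1/2$ such that $c_1|u|<c_0$ always. We consider three cases.

*Case 1: $e\ge c_1|u|$.* By (3), (5), and $|\tilde F(z_\pm)|\le e$, the left side of (4) is $\lesssim e|u|^{-1/2}\lesssim e^2|u|^{-3/2}$.

*Case 2: $e<c_1|u|$ and $u<0$.* Both sets are empty.

*Case 3: $e<c_1u$.* The set $\{|F|\le e\}$ consists of two intervals, containing $z_-$ and $z_+$. Each has length $\lesssim e/\sqrt u$, and $|F'|\asymp\sqrt u$ on each. For small $c_1$, we have $|\tilde F'-F'|\le|F'|/2$ there. Thus $\tilde F$ has exactly one zero $\tilde z_\pm$ in each interval, and $\tilde J=(\tilde z_-,\tilde z_+)$.

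By the mean value theorem, there are points $y_\pm$ in these intervals with
$$\pm(\tilde z_\pm-z_\pm)=\tilde F(z_\pm)/|\tilde F'(y_\pm)| .$$
Since $F''$ is bounded, $|\tilde F'(y_\pm)-F'(z_\pm)|\lesssim e/\sqrt u$. Replacing the denominator by $|F'(z_\pm)|$ therefore causes an error $\lesssim e^2u^{-3/2}$. Replacing $w$ by $w(z_\pm)$ between $z_\pm$ and $\tilde z_\pm$ causes an error $\lesssim e^2/u\lesssim e^2u^{-3/2}$. ∎

From now on, let $e(x)=|\Delta(x)|+\delta$, so that $\|e\|_q\le2\delta$.

**Lemma 2.** *Under (A1)–(A4), $\|g_x-\hat f\|_{C^1}\lesssim e(x)$. Moreover, for $z\in I$ and $i\ne j$,*
$$\big|\mathbb E[\Gamma_{ij}(z)\mid X_i=x]-g_x(z)\big|\lesssim b^s+e(x)^2 .$$
*When $f$ is known, the term $b^s$ is absent.*

*Proof.* Since $\hat\xi=\Delta_1(X)+\{1+\Delta_2(X)\}\xi$,
$$g_x(z)=\frac1{1+\Delta_2(x)}\,f\Big(\frac{z-\Delta_1(x)}{1+\Delta_2(x)}\Big).$$
Differentiating in $\Delta$ and using (A1) gives $\|g_x-f\|_{C^1}\lesssim|\Delta(x)|$, which proves the first claim. It also gives
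$$g_x(z)=f(z)+d_f(z)^\top\Delta(x)+O(|\Delta(x)|^2).$$
The two moment conditions on $\xi$ imply
$$\mathbb E[U(\hat\xi)|X=x]=\Delta(x)+O(|\Delta(x)|^2).$$
These displays prove the claim for known $f$.

In general, let $\bar g=\mathbb Eg_X$ and $\bar\Delta=\mathbb E\Delta(X)$. The density $\bar g$ has $s$ bounded derivatives, so $\mathbb EL_b(\hat\xi-z)=\bar g(z)+O(b^s)$. Averaging the two displays over $X$ and using $\mathbb E|\Delta|^2\le\delta^2$, we obtain
$$\mathbb E[\Gamma_{ij}(z)|X_i=x]-g_x(z)=\{d_{\hat f}(z)-d_f(z)\}^\top\{\Delta(x)-\bar\Delta\}+O\{b^s+e(x)^2\}.$$
On $I$, the first term is $O\{\delta e(x)\}$. ∎

## B Proof of Theorem 1

We prove a slightly more general bound, which is needed for Corollary 2. Fix $t'$ with $|t'-t|\le\delta$. Define $\hat N(t')$ by replacing $t\hat\sigma(X_i)$ with $t'\hat\sigma(X_i)$ in the second line of (2), leaving everything else unchanged. We bound the error of $\hat N(t')$ for $N(t')$. The denominator is the special case $Y=\hat\mu=1$.

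By Lemma 2, Lemma 1 applies with $\tilde F=g_x-t'\hat\sigma(x)$ and $e$ a constant multiple of $e(x)$. The set $\tilde J(x)$ is then the true retained set in standardized units.

Let $\omega=|\omega_+|+|\omega_-|$. By (5), $\omega\lesssim u^{-1/2}\,\mathbb I(u\ge\tau)$. Under ($S_\eta$), $\omega$ is bounded. Under ($C$), $u(X)$ has bounded range and bounded density, so
$$\mathbb E\omega\lesssim1,\qquad\mathbb E\omega^2\lesssim\log n,\qquad\mathbb E\omega^3\lesssim\tau^{-1/2}\le n^{1/4}.\tag{6}$$

### B.1 Bias

Iterated expectations give $\mathbb E\hat N(t')-N(t')=T_1+T_2$, where
$$T_1=\mathbb E[(\mu-\hat\mu)(X,A)\,\Xi],\qquad\Xi=K(A)\Big\{\frac{\mathbb I(\hat\pi>t)}{\hat\pi}-\frac{\mathbb I(\pi>t')}{\pi}\Big\},$$
with both propensity scores evaluated at $(A,X)$, and
$$T_2=\mathbb E\Big[\int_{J(X_1)}w_{X_1}-\int_{\tilde J(X_1)}w_{X_1}+\sum_\pm\omega_\pm(X_1)\{\Gamma_{12}(z_\pm(X_1))-t'\hat\sigma(X_1)\}\Big].$$

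For $T_1$, let $\mathcal E$ be the event that $\hat\xi\in J(X)\triangle\tilde J(X)$. Then $|\Xi|\lesssim e(X)+\mathbb I(\mathcal E)$. Since $g_x$ is bounded, (3) gives
$$P(\mathcal E)\lesssim\mathbb E[e\,|u|^{-1/2}]\lesssim\delta .$$
The last step is immediate under ($S_\eta$). Under ($C$) it follows from Hölder's inequality, because $q/(q-1)<2$. Therefore $\mathbb E|\Xi|\lesssim\delta$, and another use of Hölder's inequality gives
$$|T_1|\lesssim\delta\zeta+\min\{P(\mathcal E),\ \zeta P(\mathcal E)^{1-1/q}\}\lesssim B_n .$$

For $T_2$, condition on $X_1$. Use Lemma 2 and (4) when $|u|\ge\tau$, and use (3) otherwise. This gives
$$|T_2|\lesssim b^s+\mathbb E\big[e^2|u|^{-3/2}\,\mathbb I(|u|\ge\tau)\big]+\mathbb E\big[\sqrt e\,\mathbb I(|u|<\tau)\big].$$
Under ($S_\eta$), this is $\lesssim b^s+\delta^2$. Under ($C$), Hölder's inequality bounds the two expectations by constant multiples of
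$$\delta^2\tau^{-1/2-2/q}\qquad\text{and}\qquad\delta^{1/2}\tau^{1-1/(2q)} .$$
Since $\delta=\tau^{1+1/q}$, both equal $\tau^{3/2}=\delta^{3q/(2q+2)}$.

### B.2 Variance

Let $H$ be the kernel of $\hat N(t')$. Put $H_1(Z_1)=\mathbb E[H(Z_1,Z_2)|Z_1]$ and $H_2(Z_2)=\mathbb E[H(Z_1,Z_2)|Z_2]$. Hoeffding's decomposition gives
$$\mathbb U_nH-\mathbb EH=(\mathbb P_n-P)(H_1+H_2)+\mathrm{Rem},\qquad\mathbb E[\mathrm{Rem}^2]\lesssim\mathbb EH^2/n^2.\tag{7}$$
By (A1) and (A4), $\mathbb E[\hat\xi^6|X]\lesssim1$ and $\bar g\lesssim1$. It follows from (2) that
$$|H_1|\lesssim1+\omega(X)(1+\hat\xi^2),\qquad|H_2|\lesssim1+\hat\xi^2+\Lambda(\hat\xi),\qquad\mathbb EH^2\lesssim\frac{1+\mathbb E\omega^2}{b},\tag{8}$$
where
$$\Lambda(y)=\sum_\pm\int|L_b(y-z)|\,d\nu_\pm(z),\qquad\nu_\pm(E)=\mathbb E\big[|\omega_\pm(X)|\,\mathbb I\{z_\pm(X)\in E\}\big].$$
The measures $\nu_\pm$ have bounded mass, so Young's inequality gives $\int\Lambda^2\lesssim1/b$.

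Heteroskedasticity improves this bound. We have $\hat\sigma(X)=\hat f(z_\pm(X))/t$. Thus, on the event $u\ge\tau$, the endpoint $z_\pm(X)$ has sub-probability density $p\{\hat f(z)/t\}\,|\hat f'(z)|/t$. The Jacobian cancels the denominator of $\omega_\pm$, so $\nu_\pm$ has density $\lesssim p\{\hat f(z)/t\}$ on its support.

Under ($S_\eta$), $|\hat f'|\gtrsim1$ on that support, so the squared $L_2$ norm of this density is $\lesssim\int p^2\lesssim1/\eta$. Under ($C$), the density is bounded and supported in $I$, so the same bound holds with $\eta=1$. Young's inequality and Cauchy–Schwarz now give
$$\int\Lambda^2\lesssim\frac1{\max(\eta,b)},\qquad\sup\Lambda\lesssim(\eta b)^{-1/2}.\tag{9}$$
All our choices satisfy $1/n\le b\le1$. Hence (7)–(9) imply
$$\mathrm{Var}\{\hat N(t')\}\lesssim\frac{1+\mathbb E\omega^2}n+\frac1{n\max(\eta,b)} .$$

### B.3 Combining the Bounds

In case (a), $b^s=\rho_n$ and $\{n\max(\eta,b)\}^{-1/2}\le\rho_n$. In case (b), the kernel does not depend on $Z_j$, so all terms involving $b$ are absent. In case (c), $b^s\le1/n$ and the variance is $\lesssim\log n/n$. Thus, in each case,
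$$\mathbb E|\hat N(t')-N(t')|+\mathbb E|\hat D(t')-D(t')|\tag{10}$$
satisfies the stated bound.

Finally, consider separately whether $|\hat D-D|\le D/2$. Since $|\psi|\le1$ and $D\ge1/C_0$, in both cases
$$|\hat\psi-\psi|\le4C_0\big(|\hat N-N|+|\hat D-D|\big).$$
Taking $t'=t$ proves the theorem. ∎

## C Proofs of Corollaries 1 and 2

### C.1 Proof of Corollary 1

Now let $H=H^N-\psi H^D$ and $\ell=H_1+H_2$. The bounds (7)–(9) hold for this kernel, with the weights $\omega_\pm^D$ in place of $\omega_\pm$. Section B.1 gives $\mathbb EH=o(n^{-1/2})$. Since $\mathbb EH^2\lesssim\sqrt n\log n$, the remainder in (7) is $o_P(n^{-1/2})$.

The outcome enters $\ell$ only through the weighted residual in (2). Therefore
$$\mathrm{Var}(\ell)\ge\mathbb E\,\mathrm{Var}(\ell|X,A)\gtrsim\big(\mathbb E[K(A)\,\mathbb I(\hat\pi>t)/\hat\pi]\big)^2=(D+\mathbb E\Xi)^2\gtrsim1 .$$
By (6), (8), and (9), $\mathbb E\ell^2\lesssim\log n$ and $\mathbb E|\ell|^3\lesssim n^{1/4}$. Lyapunov's theorem gives
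$$\sqrt n\,\mathbb U_nH/\mathrm{Var}(\ell)^{1/2}\to N(0,1).$$

Next we show that $\hat V$ is consistent. For independent centered variables, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iW_i|^{3/2}\le2\sum_i\mathbb E|W_i|^{3/2}$. Thus
$$\mathbb E|(\mathbb P_n-P)\ell^2|^{3/2}\lesssim n^{-1/2}\,\mathbb E|\ell|^3\to0 .$$
Also $P\ell\to0$ and $\mathbb P_n\ell=o_P(1)$. So the sample variance of the $\ell(Z_i)$ is $\mathrm{Var}(\ell)+o_P(1)$.

If $\hat\ell_i$ is computed with $\psi$ in place of $\hat\psi$, then, given $Z_i$, it averages $n-1$ independent terms with mean $\ell(Z_i)$. Its mean squared difference from $\ell(Z_i)$ is $\lesssim\mathbb EH^2/n\to0$. Restoring $\hat\psi$ changes these values, in root mean square, by $|\hat\psi-\psi|\,O_P(\sqrt{\log n})=o_P(1)$. Hence $\hat V/\mathrm{Var}(\ell)\to1$ in probability.

The conditional variance bound keeps $|\mu|$, and hence $|\psi|$, away from one. With probability tending to one, truncation is therefore inactive and $\hat D(\hat\psi-\psi)=\mathbb U_nH$. Slutsky's theorem finishes the proof. ∎

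### C.2 Proof of Corollary 2

Since $|\omega_\pm|\le\omega^D_\pm$, we have $|\hat c|\le1$. The estimators $\hat N(t')$ and $\hat D(t')$ of Section B are affine in $t'$, and $\hat c$ is the ratio of their slopes. Thus $\hat N(t')-\hat c\hat D(t')$ does not depend on $t'$. Evaluating it at $t_0$ gives
$$(1-\gamma)(\hat\psi_\gamma-\psi_\gamma)=\hat N(t_0)-N(t_0)-\hat c\{\hat D(t_0)-D(t_0)\}.$$
Now apply the bound on (10) with $t'=t_0$. ∎

## D How the Lower Bounds are Derived

### D.1 A Two-Point Bound with Hidden Labels

For laws $P_1,P_2$, numbers $\psi_1,\psi_2$, and any estimator, Le Cam's inequality states that
$$\max_{k=1,2}\mathbb E_{P_k}|\tilde\psi-\psi_k|\ge\tfrac12|\psi_1-\psi_2|\{1-\mathrm{TV}(P_1^n,P_2^n)\}.\tag{11}$$
The total variation distance is at most $1/2$ if either $\mathrm{TV}(P_1,P_2)$ or $\mathrm{KL}(P_2,P_1)$ is at most $1/(2n)$.

Let $X\sim\mathrm{Unif}[0,1]$ and $Y\in\{-1,1\}$. A *hypothesis* consists of a noise density, a distribution for a label $W$ on a finite set, and functions $m,\sigma,\mu$ that may depend on the label. It is *admissible* if every measurable assignment of labels to covariate values yields a law in the model.

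Let $\bar P$ be the law of $Z$ when $W$ is drawn independently of $X$ and is not observed. Let $\bar N$ and $\bar D$ be the averages over $W$ of the numerator and denominator computed with the label held fixed. Put $\bar\psi=\bar N/\bar D$.

**Lemma 3.** *If two admissible hypotheses with the same nuisance estimates satisfy $\mathrm{TV}(\bar P_1^n,\bar P_2^n)\le1/2$, then $R_n\ge|\bar\psi_1-\bar\psi_2|/4$.*

*Proof.* We may restrict attention to estimators in $[-1,1]$. Fix one hypothesis, divide $[0,1]$ into $M$ equal cells, and draw an independent label for each cell. This gives a random law in the model.

Given covariates that fall in distinct cells, the labels of the $n$ subjects are independent. Hence the averaged law of the sample is within $n^2/M$ of $\bar P^n$ in total variation. Also, $N$ and $D$ have means $\bar N$ and $\bar D$ and variances at most $1/M$.

Letting $M\to\infty$ shows that the worst-case risk of any estimator is at least $\mathbb E_{\bar P}|\tilde\psi-\bar\psi|$. Apply this to both hypotheses and use (11). ∎

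### D.2 The Baseline Example

By translation, take $a_0=0$. Let $\sigma_*=\phi(0)/t$ and $v_*=\sigma_*^2$. The $N(m,v)$ density never exceeds $t$ if $v\ge v_*$. If $v<v_*$, it exceeds $t$ exactly on $(m-r(v),m+r(v))$, where
$$r(v)=\{v\log(v_*/v)\}^{1/2}.$$
Such a subject contributes $G(m,v)=\int_{m-r(v)}^{m+r(v)}K(a)\,da$ to $D$. Direct differentiation gives
$$\partial_vG(0,v)=K(r(v))\,\frac{\log(v_*/v)-1}{r(v)},\qquad\partial_m^2G(0,v)=2K'(r(v))<0 .\tag{12}$$

Let $r_1=r(v_*/4)$, and choose the estimates
$$\hat m=0,\qquad\hat f=\phi,\qquad\hat\sigma(x)=\frac{\sigma_*}2+\kappa\eta x,\qquad\hat\mu(x,a)=\frac12\Big(1-\frac{2|a|}{r_1}\Big)_+\mathbb I(x\le1/2).$$
Here $\kappa>0$ is a small constant depending only on $t$, chosen in particular so that $\hat v=\hat\sigma^2\le v_*/3$. For large $C_0$, conditions (A2), (A3), and ($S_\eta$) hold, with $I=[-2,2]$. By (12), $\partial_vG(0,v)\gtrsim1$ in a neighborhood of $[v_*/4,v_*/3]$.

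Below, $v=\sigma^2$, and any nuisance function that is not mentioned equals its estimate. The letter $c$ denotes a sufficiently small constant.

In every construction, $\sup_x|\Delta(x)|\to0$, and subjects with $x\le1/2$ are retained on $[-r_1/2,r_1/2]$. Thus $D\ge1/C_0$. Moreover, whenever $\mu=\hat\mu$, the numerator equals a fixed constant $N_0>0$. Since $D\le1$, two such hypotheses satisfy
$$|\bar\psi_1-\bar\psi_2|\ge N_0\,|\bar D_1-\bar D_2| .\tag{13}$$

## E Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, we apply Lemma 3 to each term separately. Only Section E.1 uses non-Normal noise.

### E.1 The Term $\rho_n$

Let $b=\kappa\max\{\eta,n^{-1/(2s+1)}\}$ and $z_1=\sqrt{\log4}\in(1,2)$, so that $\phi(z_1)=t\sigma_*/2$. For small $\kappa$ and $0\le y\le b$, the positive solution of $\phi(z)=t\hat\sigma(x)-y$ lies within $C_1b$ of $z_1$, where $C_1$ depends only on $t$.

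Choose a smooth, compactly supported function $\Omega$ that equals one on $[-C_1,C_1]$ and satisfies $\int z^j\Omega(z)\,dz=0$ for $j=0,1,2$. Take $\kappa$ small enough that $z_1+b\,\mathrm{supp}(\Omega)\subset[1,2]$. Compare
$$f_1=\phi\qquad\text{and}\qquad f_2(z)=\phi(z)+\lambda\,\Omega\{(z-z_1)/b\},\qquad\lambda=c(nb)^{-1/2}\asymp\rho_n .$$

Since $\lambda/b\to0$, $f_2$ is positive and is decreasing on $(0,\infty)$. It integrates to one and has mean zero and variance one. Since $\lambda b^{-s}\lesssim c$, it satisfies (A1). Furthermore,
$$\|f_2-\phi\|_{C^1}\lesssim c(nb^3)^{-1/2}.$$
This is $\lesssim c\,n^{-(s-1)/(2s+1)}$, and it is $O(n^{-1/2})$ if $\eta$ is bounded away from zero. So (A4) holds under either condition of the theorem.

The Kullback–Leibler divergence is at most $\int(f_2-\phi)^2/\phi\lesssim\lambda^2b=c^2/n$. Under $f_2$, each lower endpoint is unchanged, while each standardized upper endpoint solves $\phi(z)=t\hat\sigma(x)-\lambda$. The upper endpoints therefore move outward by $\gtrsim\lambda$. Thus $D_2-D_1\gtrsim\lambda$, and (13) gives $R_n\gtrsim\rho_n$.

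### E.2 The Term $n^{-1/2}$

Compare $v=\hat v$ with $v=\hat v+cn^{-1/2}$. Both are admissible, and their Kullback–Leibler divergence is $\lesssim c^2/n$. By (12), the denominators differ by $\gtrsim n^{-1/2}$. Hence $R_n\gtrsim n^{-1/2}$.

### E.3 The Term $\delta^2$

Choose an integer $k\ge2$ with $(k+1)\alpha>1$. Let $W$ be finitely supported with the same first $k$ moments as $N(0,1)$; Gauss–Hermite quadrature provides such a variable. With $\lambda=c\delta$, compare
$$(m,v)=(\lambda W,\ \hat v)\qquad\text{and}\qquad(m,v)=(0,\ \hat v+\lambda^2).$$
Both hypotheses are admissible.

The second treatment law is what the first would be if $W$ were exactly Normal. Expand the $N(m,\hat v)$ density to order $k$ in $m$. The remainder has $L_1$ norm $\lesssim|m|^{k+1}$, so moment matching gives
$$\mathrm{TV}(\bar P_1,\bar P_2)\lesssim\lambda^{k+1}=o(1/n).$$
On the other hand, (12) gives
$$\bar D_2-\bar D_1=\lambda^2\,\mathbb E\big[\partial_vG(0,\hat v)-\tfrac12\partial_m^2G(0,\hat v)\big]+O(\lambda^3)\gtrsim\lambda^2 .$$
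Hence $R_n\gtrsim\delta^2$.

### E.4 The Term $B_n$

Let $W$ be uniform on $\{-1,1\}$ and $\lambda=c\delta$. Under both hypotheses take $m=\lambda W$, and write $\pi_W$ for the resulting treatment density. The strip
$$T(x)=\big(r(\hat v(x))-\lambda,\ r(\hat v(x))+\lambda\big)$$
is retained when $W=1$ and trimmed when $W=-1$.

The first hypothesis has $\mu=\hat\mu$. The second has
$$\mu_W(x,a)=\hat\mu(x,a)+\beta W\,\mathbb I\{a\in T(x)\}\,\frac{\pi_{-W}(a|x)}{\pi_1(a|x)+\pi_{-1}(a|x)},\qquad\beta=c\min\{1,\zeta\delta^{-1/q}\}.$$
For every assignment of labels, $|\mu|\le1$ and $\|\mu-\hat\mu\|_q\lesssim\beta\delta^{1/q}$. So this hypothesis is admissible for small $c$.

The sum $\pi_1\mu_1+\pi_{-1}\mu_{-1}$ does not depend on $\beta$. Since $Y$ is binary, $\bar P_1=\bar P_2$. The denominators also agree, whereas
$$\bar N_2-\bar N_1=\frac\beta2\,\mathbb E\int_{T(X)}K\,\frac{\pi_{-1}}{\pi_1+\pi_{-1}}\,da\gtrsim\beta\lambda\asymp B_n .$$
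Hence $R_n\gtrsim B_n$. ∎

## F Proof of Theorem 3

If $\sigma(X)$ has a square-integrable density, apply Theorem 1(a) with $\zeta=0$ and $\eta=\min\{1,C_0/\int p^2\}$. Since $\delta^2\le n^{-1/2}$, the risk is $O(n^{-1/2})$.

Now suppose it has no such density. Constants in the rest of this proof may depend on $P_0$. Let $\psi_0=\psi(P_0)$, and define
$$\nu(E)=\mathbb E\big[\{\omega_+(X)-\psi_0\,\omega^D_+(X)\}\,\mathbb I\{z_+(X)\in E\}\big].$$
By assumption, the weight in braces has constant sign and is bounded away from zero and infinity. Also, $z_+(x)$ is a bi-Lipschitz function of $\hat\sigma(x)$, because $u\ge1/C_0$. So $\nu$ has no square-integrable density.

Choose a bounded open interval $O$ containing the support of $\nu$, such that $\inf O>z_*$ and $\hat f$ is bounded away from zero on $[z_*,\sup O]$. By the Riesz representation theorem, the map $\Omega\mapsto\int\Omega\,d\nu$ is unbounded on the smooth functions compactly supported in $O$ with $\int\Omega^2\le1$.

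We can cancel the moments of $\Omega$ of orders zero, one, and two by adding a combination of three fixed smooth functions supported in $(z_*,\inf O)$. This leaves $\int\Omega\,d\nu$ unchanged and increases the $L_2$ norm by at most a fixed factor. Thus, for every $M$, there is a smooth $\Omega$ supported in $(z_*,\sup O)$ with these three moments zero, $\int\Omega^2\le1$, and $\int\Omega\,d\nu\ge M$.

Let $P_1$ have noise density $\hat f+\lambda\Omega$, where $\lambda=cn^{-1/2}$. For fixed $\Omega$ and large $n$, $P_1\in\mathcal Q_n$, since $\lambda=o(\delta)$. We can choose $c$ independently of $M$ so that
$$\mathrm{KL}(P_1,P_0)\le\lambda^2\int\Omega^2/\hat f\le\frac1{2n}.$$
Apply (4) with $w=w_x-\psi_0w_x^D$. Since $\Omega$ vanishes at the lower endpoints,
$$N(P_1)-\psi_0D(P_1)=\lambda\int\Omega\,d\nu+O(\lambda^2),$$
where the remainder may depend on $\Omega$. As $D(P_1)\le1$, inequality (11) shows that the limit inferior of $\sqrt n$ times the minimax risk is at least $cM/4$. The result follows because $M$ is arbitrary. ∎

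## G Proof of Theorem 4

The upper bound is Theorem 1(c). The baseline example with $\eta=1$ satisfies ($C$), so Section E.4 gives $R_n\gtrsim B_n$.

For the other two terms, keep that example on $x\le1/2$, but set $\hat v(x)=v_*(x+1/4)$ on $x>1/2$. Conditions (A2), (A3), and ($C$) still hold. All perturbations below are confined to $x>1/2$. There, $y(x)=v_*-\hat v(x)$ has constant density $1/v_*$ on $(-v_*/4,v_*/4)$.

For $v\in[v_*/2,v_*)$ we have $r(v)\asymp\sqrt{v_*-v}$. By (12),
$$G(0,v)\asymp\sqrt{v_*-v},\qquad-\partial_vG(0,v)\asymp(v_*-v)^{-1/2}.\tag{14}$$

### G.1 The Term $\sqrt{\log n/n}$

Let $\tau=\max\{n^{-1/3},(n\delta^2)^{-1}\}$ and $\lambda=c(n\log n)^{-1/2}$. Since $\alpha<1/2$, we have $\log(1/\tau)\asymp\log n$. Compare
$$v=\hat v\qquad\text{and}\qquad v=\hat v-\lambda y^{-1/2}\,\mathbb I(y\ge\tau).$$
The perturbation is at most $\lambda\tau^{-1/2}\le c\min(\tau,\delta)$. So both hypotheses are admissible, and $v_*-v\le2y\le v_*/2$ wherever they differ.

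The Kullback–Leibler divergence is
$$\lesssim\lambda^2\int_\tau^{v_*/4}\frac{dy}y\lesssim\frac{c^2}n .$$
By (14), the denominators differ by
$$\gtrsim\lambda\int_\tau^{v_*/4}\frac{dy}y\asymp\sqrt{\frac{\log n}n}.$$
Lemma 3 and (13) give $R_n\gtrsim\sqrt{\log n/n}$.

### G.2 The Term $\delta^{3q/(2q+2)}$

Choose an integer $k$ with $k\alpha q/(q+1)>1$, and let $\tau=c\delta^{q/(q+1)}$. Under both hypotheses, set
$$v=\hat v+\tau W\,\mathbb I(\tau/2\le y\le\tau).$$
The label $W$ is $\mathrm{Binomial}(k,1/2)$, conditioned to be even under the first hypothesis and odd under the second. For every assignment of labels, $\|\Delta\|_q\lesssim\tau^{1+1/q}$. So both hypotheses are admissible for small $c$.

Let $\varphi_v$ be the $N(0,v)$ density. Where $\tau/2\le y\le\tau$, the two observed treatment densities differ by
$$2^{1-k}\sum_{j=0}^k(-1)^j\binom kj\varphi_{\hat v+j\tau}.$$
This is a multiple of a $k$th finite difference, so its $L_1$ norm is at most
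$$\tau^k\sup_{v\ge v_*/2}\int|\partial_v^k\varphi_v(a)|\,da\lesssim\tau^k .$$
Hence $\mathrm{TV}(\bar P_1,\bar P_2)=o(1/n)$.

In the same region, $W\ge1$ implies $v\ge v_*$, so the subject is trimmed at every dose. Only $W=0$ contributes to the denominator. This label has probability $2^{1-k}$ under the first hypothesis and zero under the second. By (14),
$$\bar D_1-\bar D_2=2^{1-k}\,\mathbb E\big[G(0,\hat v)\,\mathbb I(X>1/2,\ \tau/2\le y\le\tau)\big]\asymp\tau^{3/2}.$$
Lemma 3 and (13) give $R_n\gtrsim\delta^{3q/(2q+2)}$.

All three constructions used for this theorem have Normal noise and are valid for every $q\in[2,\infty]$. ∎
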